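# The Sample Cost of Quasi-Norm Conservation in Deep Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow on the Deep LDA objective conserves the $\|\cdot\|_{2/L}$ quasi-norm of a balanced $L$-layer diagonal linear network, and this law has been linked to a bias toward sparsity. We prove that it is an obstacle to sparse learning. Consider two Gaussian classes in $\mathbb R^d$ with $k$-sparse means $\pm\mu$, a problem solvable from $O(k\log d)$ samples. From a uniform initialization, every scale-invariant loss of the network outputs needs $\Omega(\sqrt{kd})$ samples, whatever the depth, initialization scale and stopping time. For Deep LDA with $L\ge3$ and $k\le d^{1/6}$, we locate the threshold exactly, at $\frac{L}{L-2}\sqrt{kd}/\|\mu\|_2$, and compute the best test error attainable above it. We also show that one large initial weight on a pure-noise feature removes the barrier, with an exact trade-off between its size and the number of samples.

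## 1 Introduction

Overparameterized models often generalize without explicit regularization, because gradient methods favor particular solutions. This implicit bias is valuable when it lowers the number of samples needed to learn. Diagonal linear networks (DLNs) are the standard example: under the square loss, they learn sparse targets from a number of samples logarithmic in the dimension.

Deep Linear Discriminant Analysis (Deep LDA) [3] trains a network on Fisher's criterion [2], which is scale invariant. Li [1] showed that its gradient flow on a balanced DLN conserves $\sum_i w_i^{2/L}$. That paper observed depth-induced sparsity in up to 30 dimensions and suggested that the law could reduce the need for explicit regularization.

We determine how far this suggestion extends to high dimensions. The conserved quantity acts as a budget: informative weights can grow only if other weights pay for the noise absorbed along the way. Theorem 1 turns this into a lower bound for every scale-invariant loss. Theorem 2 shows that for Deep LDA with $L\ge3$, learning begins exactly at
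$$n(n+B)=\Big(\frac{L}{L-2}\Big)^2\frac{kd}{\|\mu\|_2^2}.$$
Here $n$ is the sample size. The number $B$ is the squared parameter norm placed initially on one enlarged, uninformative feature, and $B=0$ for a uniform start.

## 2 Literature Review

Gradient flow on a DLN is a mirror flow whose dual variable moves in the span of the data. We take this idea from Gunasekar et al. [4] and Woodworth et al. [5]. Vaškevičius et al. [6] proved minimax-optimal sparse regression with small initialization and early stopping at depth two, and Li, Nguyen, Hegde and Wong [7] extended this to larger depth. Like them, we treat signal and noise coordinates separately. Lower bounds for sparse targets are known for rotation-invariant algorithms [8, 9], but in those works the DLN is the model that escapes the bound.

That scale invariance conserves the parameter norm is well known [10, 11], and the law in [1] is its form for balanced DLNs. Jacobs and Montúfar [12] express related balance laws through the dual potential of a mirror flow. Cao et al. [13] show that batch normalization drives linear models toward uniform margins. Chou et al. [14] show that weight normalization strengthens the sparse bias of DLNs, for a loss that is not scale invariant in the predictor.

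The closest work is [1], which contains no statistical guarantee or lower bound. To our knowledge, no earlier work derives a sample complexity lower bound from this conservation law or finds the learning threshold of Deep LDA.

## 3 Methodology

We first combine the conservation law with the span condition, which gives the general lower bound. We then reduce the Deep LDA flow to a few equations and read the threshold from them.

### 3.1 Theoretical Assumptions

1. **Balanced Gradient Flow.** The predictor is $w_i=\prod_{l=1}^L u_i^{(l)}$ with $L\ge2$. All layers start at the same positive vector and follow gradient flow. We write $a=w(0)$.

2. **Sparse Gaussian Classes.** The rows of $X\in\mathbb R^{n\times d}$ are independent samples $x_j\sim N(y_j\mu,I_d)$, with $n/2$ labels $y_j$ equal to each of $\pm1$. The mean is $\mu=(\Delta/\sqrt k)\mathbf 1_S$, where $|S|=k$ and $\Delta>0$ is fixed.

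3. **Scale-Invariant Loss.** The loss is $\mathcal L(w)=F(Xw)$, where $F$ is smooth on an open cone and homogeneous of degree zero. The function $F$ may depend on the data. This includes Deep LDA and the cosine loss.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $X_i$ for column $i$. The classifier $\operatorname{sign}(w^\top x)$ has test error $\Phi(-\Delta\cos\angle(w,\mu))$, where $\Phi$ is the normal distribution function. A vanishing cosine therefore means random guessing, and a cosine near one means nearly Bayes-optimal error.

Rescaling $a$ only rescales the trajectory and time, so we normalize $\max_{i\in S}a_i=1$. Define
$$R=\{i:a_i>1\},\qquad J=(S\cup R)^c,\qquad B=L\sum_{i\in R}a_i^{2/L},\qquad D=\sum_{i\in J}a_i^2 .$$
A uniform initialization of any scale has $B=0$ and $D=d-k$.

### 3.2 Diagonal Linear Networks (DLNs)

The layers stay equal and positive, and the chain rule gives the first identity below. The second follows from $w^\top\nabla\mathcal L=0$, as in [1]:
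$$\dot w_i=-Lw_i^{2-2/L}\,\partial_i\mathcal L,\qquad \sum_i w_i^{2/L}=\sum_i a_i^{2/L}. \tag{1}$$
Let $\ell(w)=\int_1^w u^{2/L-2}du$ and $\theta_i=\ell(w_i)-\ell(a_i)$. Then $\dot\theta=-L\nabla\mathcal L$, so at every time
$$\theta=X^\top\lambda\quad\text{for some }\lambda\in\mathbb R^n. \tag{2}$$

Let $\psi=\ell^{-1}$. For $L=2$ it is $e^x$. For $L\ge3$ it is $(1-x/\kappa)^{-\kappa}$ on $x<\kappa$, where $\kappa=L/(L-2)$. Convexity and Bernoulli's inequality give, at every depth,
$$\psi(x)\ge1+x,\qquad \psi(x)\le\frac1{1-x}\quad(x<1). \tag{3}$$
Put $\phi(x)=\int_0^x\psi=\frac L2(\psi(x)^{2/L}-1)$. Integrating (3) on each side of zero gives
$$\phi(x)\ge x+H(x),\qquad H(x)=\frac{x^2}{2+2|x|}.$$
The function $H$ is even and convex, and $H(ux)\ge u^2H(x)$ for $0\le u\le1$.

#### Budget Lemma for DLNs

A change of variables gives $w_i=a_i\psi(a_i^{1-2/L}\theta_i)$. For $a_i\le1$ it follows that
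$$\tfrac L2\big(w_i^{2/L}-a_i^{2/L}\big)=a_i^{2/L}\phi\big(a_i^{1-2/L}\theta_i\big)\ge a_i\theta_i+a_i^2H(\theta_i).$$
The left sides sum to zero over all $i$ by (1), and the terms in $R$ sum to at least $-B/2$. Hence
$$\sum_{i\in J}a_i^2H(\theta_i)\le \frac B2-\sum_{i\in J\cup S}a_i\theta_i. \tag{4}$$

Suppose $k\le n$ and $n+B\le cD$, where $c>0$ is small and depends only on $\Delta$. Each of the following three bounds holds with probability at least $1-e^{-n/2}$:
$$\sup_{|e|=1}\Big|\sum_J a_i^2|X_i^\top e|-\sqrt{2/\pi}\,D\Big|\le5\sqrt{nD},\quad \Big|\sum_J a_iX_i\Big|\le2\sqrt{nD},\quad \|X_S\|\le(\Delta+3)\sqrt n. \tag{5}$$
Indeed, symmetrization and contraction [15] bound the mean of the first quantity by $4(n\sum_Ja_i^4)^{1/2}\le4\sqrt{nD}$. The other two have means at most $\sqrt{nD}$ and $(\Delta+1)\sqrt n+\sqrt k$. Their Lipschitz constants in the Gaussian noise are at most $\sqrt D$, $\sqrt D$ and $1$, so Gaussian concentration gives (5).

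On this event, $|\lambda|D/2\le\sum_Ja_i^2|\theta_i|\le|\lambda|D$. Jensen's inequality and (4) then give
$$\frac D{12}\min(|\lambda|,|\lambda|^2)\le DH(|\lambda|/2)\le\frac B2+(\Delta+5)\sqrt{nD}\,|\lambda|.$$
For small $c$ this excludes $|\lambda|\ge1$, and the remaining quadratic inequality gives $|\lambda|\le C\sqrt{(n+B)/D}\le1/2$. Finally, by (3),
$$\sqrt D\,|w|\ge\sum_Ja_iw_i\ge\sum_Ja_i^2(1-|\theta_i|)\ge D/2 .$$
We have proved the following.

**Lemma 1.** *There are $c,C>0$ depending only on $\Delta$ with this property. If $k\le n$, $n+B\le cD$ and (5) holds, then for every scale-invariant loss and at every time,*
$$|\lambda|\le C\sqrt{(n+B)/D},\qquad |w|\ge\sqrt D/2 .$$

### 3.3 Lower Bound for Scale-Invariant Losses

Work under the hypotheses of Lemma 1. At most $4|\theta_S|^2$ indices $i\in S$ have $\theta_i>1/2$. All other indices in $S$ have $w_i\le2$ by (3). Applying Cauchy–Schwarz to the first group gives
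$$\cos\angle(w,\mu)=\frac{\sum_Sw_i}{\sqrt k\,|w|}\le\frac{2|\theta_S|}{\sqrt k}+\frac{2\sqrt k}{|w|}\le2(\Delta+3)\sqrt{\frac nk}\,|\lambda|+4\sqrt{\frac kD}.$$
Since $k\le n$, both terms are $O\big(\sqrt{n(n+B)/(kD)}\big)$. If instead $n+B>cD$, that square root exceeds $\sqrt c$ and the bound is trivial. This proves our first result.

**Theorem 1.** *Let $k\le n$, and fix any depth $L\ge2$ and any balanced positive initialization. With probability at least $1-3e^{-n/2}$, simultaneously for all scale-invariant losses,*
$$\sup_t\ \cos\angle(w(t),\mu)\le C\sqrt{\frac{n(n+B)}{kD}},$$
*where $C$ depends only on $\Delta$ and $t$ ranges over the lifetime of the flow.*

The bound also covers smaller samples, because $F$ may ignore some rows. For a uniform initialization and $k\le d/2$, **a constant advantage over random guessing requires $n=\Omega(\sqrt{kd})$.**

### 3.4 The Exact Threshold in Deep LDA

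Let $m=\frac1n\sum_jy_jx_j=\mu+g$. Let $Z=QX/\sqrt n$, where the $n-2$ rows of $Q$ are orthonormal and orthogonal to $\mathbf 1$ and $y$. All entries of $g$ and $Z$ are independent $N(0,1/n)$ variables. The scatter matrices are $S_b=mm^\top$ and $S_w=Z^\top Z$, and the loss of [1] is
$$\mathcal L(w)=\frac{w^\top S_ww}{w^\top S_bw}=\frac{|Zw|^2}{(m^\top w)^2}.$$

We take $a_i=1$ for all $i$, with one optional exception. When $L\ge3$, a single feature $r\notin S$ may have $a_r>1$. We call it the *reservoir*. Put $K=S\cup R$ and
$$\kappa=\begin{cases}\frac12\log(d/k),&L=2,\\[2pt] \frac{L}{L-2},&L\ge3,\end{cases}\qquad \nu=\frac{\kappa\sqrt k}{\Delta},\qquad n_*=\nu\sqrt d=\frac{\kappa\sqrt{kd}}{\Delta}.$$
Fix $L$ and let $d\to\infty$ with
$$k\le d^{1/6},\qquad \alpha_n:=\frac n{n_*}\to\alpha<\infty,\qquad \frac{nB}{n_*^2}\to\beta<\infty,\qquad \frac{n}{\nu^2(\nu^2+\log d)}\to\infty. \tag{6}$$
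The last condition is automatic if $\alpha>0$. For $L\ge3$ it says $n\gg k(k+\log d)$.

#### Reduced Dynamics

Set $v=\alpha_nw/\sqrt d$, $\rho=Zv$ and $\sigma=m^\top v$, so that $\mathcal L=|\rho|^2/\sigma^2$. Change time by $ds/dt=2L\alpha_n/(n_*\sigma^2)$, and let a prime denote $d/ds$. The flow becomes exactly
$$\theta=\nu(b\,m-Z^\top z),\qquad b'=\frac{|\rho|^2}{\sigma},\qquad z'=\rho,\qquad b(0)=0,\ z(0)=0. \tag{7}$$
Let $q=e^{-s}$, and define the running average
$$\bar v(s)=\int_0^se^{u-s}v_K(u)\,du\ge0,\qquad \bar v'=v_K-\bar v.$$
For $i\in K$ put $h_i=\sqrt k\,v_i/\Delta$ and $\bar h_i=\sqrt k\,\bar v_i/\Delta$. Brackets $\langle\cdot\rangle$ denote an average over $S$, and $p=\langle h\rangle$. If there is no reservoir, all terms indexed by $r$ are zero. The next lemma is proved in **Appendix A**.

**Lemma 2 (Reduction).** *Under (6), the following holds with probability tending to one. The flow exists for all time, $s\to\infty$, $\mathcal L\to0$, and $\sigma$ keeps its sign. Uniformly in $s$ and in $i\in K$,*
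$$\max_{j\in J}|w_j-1|=o(1),\qquad |b|+|\bar v|=O(1), \tag{8}$$
$$|\rho|^2=\alpha^2q^2+|v_K-\bar v|^2+o(1+|v_K|^2),\qquad \sigma=b+\Delta^2p+o(1+|v_K|), \tag{9}$$
$$\theta_i/\kappa=\mathbf 1_S(i)\,b-\bar h_i+o(1), \tag{10}$$
$$\theta_i'/\kappa=\mathbf 1_S(i)\,b'-(h_i-\bar h_i)+o(1+|b'|+|v_K|), \tag{11}$$
$$b^2+|\bar v|^2+\alpha^2q^2+E=\alpha^2+\beta+o(1),\qquad\text{where }0\le E\le o(1)\,|v_K|^{2/L}. \tag{12}$$

Equation (12) is the conservation law in the new variables. The rest of the argument is deterministic on the event of Lemma 2. The numbers $\delta,\eta\in(0,1)$ are fixed and small, and $d\to\infty$ first. We use three consequences of the lemma.

**(F1)** *While $b\le1-\eta$, we have $\cos\angle(w,\mu)=o(1)$ and $h_i,\bar h_i=o(1)$ for $i\in S$.* By (10), $\theta_i\le(1-\eta/2)\kappa$. The formulas for $\psi$ then give $w_i=o(\sqrt{d/k})$, while $|w|\ge(1-o(1))\sqrt d$ by (8).

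**(F2)** *Let $i\in S$, $\alpha>0$ and $h_i\le1/\eta$. Then $\bar h_i\ge b-1-o(1)$, with equality up to $o(1)$ if also $h_i\ge\eta$.* This follows from (10), since $\ell(u\sqrt{d/k})=(1+o(1))\kappa$ for each fixed $u>0$. For $L\ge3$ the inequality needs no condition on $\alpha$ or $h_i$, because $\ell<\kappa$.

**(F3)** *At all times, $\bar h_r=o(1)$.* Suppose $\bar h_r$ reaches $\eta$. At the first such time $h_r\ge\eta$, so $w_r\to\infty$. Since $L\ge3$, the function $\ell$ increases to a finite limit, and so $\theta_r=\ell(w_r)-\ell(a_r)\ge-o(1)$. This contradicts (10).

#### Insufficient Budget

If $\sigma<0$, then $b\le0$ by (7). If $\alpha^2+\beta<1$, then $b\le\sqrt{\alpha^2+\beta}+o(1)$ by (12). In both cases (F1) applies forever and nothing is learned. From now on $\sigma>0$, so $b$ is nondecreasing.

#### Partial Learning

Suppose $\beta<1\le\alpha^2+\beta$, and put $A=\alpha^2+\beta-1$. Note that $\alpha>0$. Let $T\le\infty$ be the first time at which $\max_Sh_i=A+\delta$.

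*Step 1: the reservoir empties first.* Fix $s_1>0$ with $\beta+\alpha^2(1-e^{-2s_1})<1$. By (12), (F1) applies on $[0,s_1]$, so $T>s_1$. By (F3), some $s_0\in[s_1/2,s_1]$ has $h_r(s_0)=o(1)$. At that time $E$ and $\bar v$ are $o(1)$, so (12) gives
$$b(s_0)^2\ge\alpha^2(1-e^{-s_1})-o(1).$$
Thus $b$ is bounded away from zero after $s_0$. By (9), $b'=O(1)$ at any such time with $|v_K|=O(1)$.

If $h_r$ reached $\eta$ in $(s_0,T]$, then at the first such time (11) would give $\theta_r'/\kappa=-\eta+o(1)<0$, which is impossible. Hence $h_r=o(1)$ from $s_1$ up to $T$.

*Step 2: no informative weight exceeds $A+\delta$.* Suppose $T<\infty$, and let $i\in S$ attain the maximum at time $T$. Then $\theta_i'\ge0$. By (F2), $\bar h_i=b-1+o(1)$, so $b\ge1-o(1)$. Equations (7), (9) and (11) give
$$|\rho|^2=b'\sigma\ge(h_i-b+1)(b+\Delta^2p)-o(1).$$

For an upper bound, note that $\langle h^2\rangle\le h_ip$. Also $\langle h\bar h\rangle=p(b-1)+o(1)$: (F2) handles the indices with $h_j\ge\eta$, the others contribute an error $O(\eta)$, and $\eta$ is arbitrary. Eliminating $q$ between (9) and (12) therefore gives
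$$|\rho|^2\le A+1-b^2+\Delta^2p\,(h_i-2b+2)+o(1).$$
Comparing the two bounds yields
$$b\,h_i\le A-(b-1)(1+\Delta^2p)+o(1).$$
Since $b\ge1-o(1)$, this forces $h_i\le A+o(1)$, a contradiction. So $T=\infty$.

*Step 3: the level $A-\delta$ is reached.* Let $0<\delta<A$. Take $\eta$ small enough that $b(s_1)<1-\eta$, and let $T_0$ be the first time $b=1-\eta$. Between $s_1$ and $T_0$, both $v_K$ and $\bar v$ are $o(1)$, so $b^2+\alpha^2q^2=A+1+o(1)$. Since $q\to0$, the time $T_0$ is finite.

On $I=[T_0,T_0+\sqrt\eta]$, the derivatives of $b$, $q$ and all $\bar h_i$ are bounded independently of $\eta$. Hence on $I$,
$$b=1+O(\sqrt\eta),\qquad \bar h_i=O(\sqrt\eta),\qquad \alpha^2q^2=A+O(\sqrt\eta).$$
Using (9), $\langle h^2\rangle\ge p^2$ and $\langle\bar h\rangle'\le p$, we obtain
$$(b-\langle\bar h\rangle)'\ge\frac{A+\Delta^2p^2}{1+\Delta^2p}-p-O(\sqrt\eta)=\frac{A-p}{1+\Delta^2p}-O(\sqrt\eta).$$
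Suppose $p\le A-\delta$ throughout $I$. Then at the end of $I$,
$$b-\langle\bar h\rangle\ge1+\frac{\delta\sqrt\eta}{1+\Delta^2A}-O(\eta).$$
For small $\eta$ this contradicts (F2). So $p\ge A-\delta$ at some time in $I$.

*Step 4: the angle.* By (8),
$$\cot\angle(w,\mu)=\frac{\Delta p}{\sqrt{\alpha^2+v_r^2+\Delta^2(\langle h^2\rangle-p^2)+o(1)}}.$$
By Step 2, this never exceeds $\Delta(A+\delta)/\alpha+o(1)$. At the time found in Step 3, we have $v_r=o(1)$ and $\langle h^2\rangle-p^2\le(A+\delta-p)p=O(\delta)$. Letting $\delta\to0$ shows that the largest cotangent tends to $\Delta A/\alpha$. When $A=0$, the upper bound alone suffices.

#### Complete Learning

Suppose $\beta>1$, so that $L\ge3$. Let $T$ be the first time at which $\mathcal L\le((1-\delta)\Delta)^{-2}$. It is finite by Lemma 2. Let $T_1\le\infty$ be the first time at which $b^2+|\bar v|^2=(1+\beta)/2$.

Up to $T_1$, equation (12) gives $E\ge(\beta-1)/2-o(1)$. This forces $|v_K|\to\infty$ uniformly, and so $|\bar v'|=(1+o(1))|\rho|$ by (9). Before $T$, we also have
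$$b'=|\rho|\sqrt{\mathcal L}\ge\frac{|\rho|}{(1-\delta)\Delta}.$$
Thus $|\bar v'|\le(1-\delta/2)\Delta b'$ before $\min(T,T_1)$.

By (F1) and (F3), $\bar v=o(1)$ while $b\le1-\eta$. Integrating, and using (F2) for the first inequality, we get up to $\min(T,T_1)$
$$b-1-o(1)\le\langle\bar h\rangle\le|\bar v|/\Delta\le(1-\delta/2)(b-1+\eta)_++o(1).$$
It follows that $(b-1+\eta)_+\le2\eta/\delta+o(1)$, and hence $b^2+|\bar v|^2\le1+O(\eta/\delta)$. For small $\eta$ this shows $T<T_1$.

At time $T$ we therefore still have $|v_K|\to\infty$. By (8) and (9), $|\rho|=(1+o(1))|v|$ and $\sigma=\mu^\top v+o(|v|)$. Since $\sigma\ge(1-\delta)\Delta|\rho|$ at that time, the cosine is at least $1-\delta-o(1)$.

Finally, $m^\top a\sim N(\Delta\sqrt k,|a|^2/n)$ with $|a|^2\ge d$ and $kn/d\to0$. So $\sigma>0$ with probability tending to $1/2$. Together the three cases prove our second result.

**Theorem 2.** *Assume (6). The event $m^\top w(0)>0$ has probability tending to $1/2$. Conditionally on its complement, $\sup_t\cos\angle(w(t),\mu)\to0$ in probability. Conditionally on the event, the following hold in probability.*

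1. *If $\alpha^2+\beta<1$, then $\sup_t\cos\angle(w(t),\mu)\to0$.*
2. *If $\beta<1\le\alpha^2+\beta$, then*
$$\sup_t\ \cot\angle(w(t),\mu)\to\Delta\,\frac{\alpha^2+\beta-1}{\alpha}.$$
3. *If $\beta>1$, then $\sup_t\cos\angle(w(t),\mu)\to1$. For each fixed $\delta\in(0,1)$, stopping when the loss first falls to $((1-\delta)\Delta)^{-2}$ gives a cosine of at least $1-\delta-o(1)$.*

For $L\ge3$, the requirement $n(n+B)\gtrsim kd$ from Theorem 1 is therefore **tight throughout the range (6)**.

## 4 Examples

The statements in this section follow from the theorems and involve no simulation.

### 4.1 Uniform Initialization

Let $B=0$ and $n\sim\alpha n_*$ with $\alpha>0$. Given the favorable initial sign, the best test error over all stopping times tends to
$$\Phi\Big(-\frac{\Delta\tau}{\sqrt{1+\tau^2}}\Big),\qquad \tau=\Delta\Big(\alpha-\frac1\alpha\Big)_+ .$$
This equals $1/2$ up to $\alpha=1$ and approaches the Bayes error only as $\alpha\to\infty$. By comparison, keeping the $k$ largest entries of $m$ finds $S$ from $O(k\log d)$ samples.

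**Table 1.** The threshold $n_*$ in units of $\sqrt{kd}/\Delta$.

| $L=2$ | $L=3$ | $L=5$ | $L=10$ | $L=20$ |
|---|---|---|---|---|
| $\frac12\log(d/k)$ | $3$ | $5/3$ | $5/4$ | $10/9$ |

The third layer saves a logarithmic factor, and all further layers together save less than a factor of three. This resembles the saturation in depth observed in [1]. However, by (8), every noise weight stays at $1+o(1)$ times its initial value forever. Any apparent sparsity in this regime comes from the growth of informative weights, and no noise feature is suppressed.

### 4.2 One Large Weight on a Noise Feature

Let $L\ge3$ and $k$ be fixed, and take any $n$ with $\log d\ll n\ll\sqrt d$. A uniform start fails for every scale-invariant loss. Now enlarge one noise weight. If $B=(1-\delta)n_*^2/n$, Deep LDA still does no better than guessing. If $B=(1+\delta)n_*^2/n$, then with the favorable sign it approaches the Bayes error under early stopping.

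The sign condition can be enforced here. Since $a_r=(B/L)^{L/2}\gg\sqrt d$, the sign of $m^\top a$ is that of $m_r$ with probability tending to one. We negate feature $r$ when $m_r<0$. Negation preserves the data distribution, so Theorem 2 applies to both versions of the data, and the procedure succeeds with probability tending to one.

## 5 Conclusion

Quasi-norm conservation limits how much a diagonal network can learn from a small sample. From a uniform start it raises the sample complexity of sparse discrimination from $O(k\log d)$ to $\Omega(\sqrt{kd})$, and no choice of depth, scale, stopping time or scale-invariant loss avoids this. For Deep LDA the threshold and the best error above it are explicit. At depth three or more, a single large initial weight supplies the missing budget.

Our results concern balanced gradient flow with isotropic Gaussian classes. Theorem 2 assumes $k\le d^{1/6}$ and does not treat the boundary $\beta=1$ or a reservoir at depth two. Finite step sizes break (1), and a ridge term in $S_w$ breaks (2). How much either one lowers the threshold is left for future work.

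## Appendix A. Proof of the Reduction Lemma

Under (6), $k\le n$, $D\sim d$ and $n+B=o(d)$, so Lemma 1 applies. The representation (7) corresponds to $\lambda=\nu(by/n-Q^\top z/\sqrt n)$. Put $\xi=(b,-z)$. Then $|\lambda|=\nu|\xi|/\sqrt n$, and throughout the lifetime of the flow
$$|\xi|\le C\sqrt{\frac{n(n+B)}{\nu^2D}}=O(1). \tag{13}$$

### A.1 Global Existence

Constants in this subsection may depend on the data. Almost surely $\sigma(0)\ne0$, $\rho(0)\neq0$, and $m$ is outside the row space of $Z$. While the flow exists, $\sigma$ cannot vanish and $\mathcal L$ is nonincreasing. By (1) and (13), $w$ stays in a compact subset of the open positive orthant.

After any small positive time, $|b|$ is bounded away from zero, and hence so is $|\theta|$. By (1),
$$w^\top\theta=\sum_i\int_{a_i}^{w_i}(w_i-u)\,u^{2/L-2}\,du .$$
The right side is positive unless $w=a$, so by compactness it is also bounded away from zero. On the other hand,
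$$v^\top\theta=\nu(b\sigma-z^\top\rho)\le\nu\big(|b|+|z|\sqrt{\mathcal L(a)}\big)|\sigma|.$$
So $|\sigma|$ is bounded away from zero, and it is bounded above. The flow is therefore global and $s\to\infty$. Since $|b'|=\mathcal L|\sigma|$ and $b$ is bounded and monotone, $\mathcal L$ is integrable in $s$. Being monotone, it tends to zero.

### A.2 Gaussian Estimates

Put
$$\varepsilon=\frac{\nu+\sqrt{\log d}}{\sqrt n}+\nu\sqrt{\frac nd}.$$
We have $\nu\ge\sqrt k/\Delta$. Also $\nu\varepsilon\to0$, by the last condition in (6) and $\nu^4n/d=O(\nu^5/\sqrt d)\to0$.

Let $G$ be the matrix with first row $g^\top$ and remaining rows $Z$, and let $f=Z_J\mathbf 1/\sqrt d$. With probability tending to one:

- **(G1)** $\|\frac ndG_JG_J^\top-I\|=O(\varepsilon)$.
- **(G2)** The Gram matrix of the columns of $[f,Z_K]$ is within $O(\varepsilon)$ of the identity in operator norm.
- **(G3)** $\|G_J^\top e\|_4\le C(1+d^{1/4}/\sqrt n)|e|$ for all $e$.
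- **(G4)** $|g_K|+|g_J^\top\mathbf 1|/\sqrt d=O(\varepsilon)$. For all $i\in J$, $|Z_i|\le2$ and $|g_i|+|Z_i^\top f|+|Z_K^\top Z_i|=O(\varepsilon)$.

To verify these, let $W$ be an $M\times M'$ standard Gaussian matrix with $M\ge M'$. Its singular values lie within $\sqrt{M'}+u$ of $\sqrt M$ with probability at least $1-2e^{-u^2/2}$ [16]. Taking $u=\sqrt{\log d}$ gives (G1) and (G2), since $f$ is Gaussian and independent of $Z_K$.

Chevet's inequality [15] gives $\mathbb E\sup_{|e|=1}\|We\|_4\le C(M^{1/4}+\sqrt{M'})$, and concentration gives (G3). For (G4), use Gaussian tails and a union bound over $i$, conditioning on $Z_i$ for the inner products. The term of $Z_i^\top f$ that involves $Z_i$ twice is at most $4/\sqrt d=O(\varepsilon)$.

### A.3 Linearization of the Noise Features

Consider times up to the first at which $\max_J|\theta_i|=1/2$. We have $\theta_J=\nu G_J^\top\xi$. By (3), (13) and (G3),
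$$w_J=\mathbf 1+\theta_J+\omega,\qquad |\omega|\le2\|\theta_J\|_4^2\le C\nu^2(1+\sqrt d/n).$$
Since $\alpha_n\nu/\sqrt d=n/d$,
$$G_Jv_J=\frac{\alpha_n}{\sqrt d}G_J\mathbf 1+\frac ndG_JG_J^\top\xi+\frac n{\nu d}G_J\omega .$$
The middle term is $\xi+O(\varepsilon)$ by (G1). The last is $O(\varepsilon)$ because $\|G_J\|\le2\sqrt{d/n}$. Hence
$$\sigma=b+m_K^\top v_K+O(\varepsilon),\qquad z'=\rho=\alpha_nf+Z_Kv_K-z+O(\varepsilon).$$
Solving the linear equation for $z$ gives, uniformly in time,
$$z=\alpha_n(1-q)f+Z_K\bar v+O(\varepsilon),\qquad \rho=\alpha_nqf+Z_K(v_K-\bar v)+O(\varepsilon). \tag{14}$$

By (13) and (G2), $|\bar v|=O(1)$. For $i\in J$, (G4) now gives
$$\theta_i=\nu(bg_i-Z_i^\top z)=O(\nu\varepsilon)=o(1).$$
The level $1/2$ is therefore never reached, so these estimates hold for all $s$. This proves (8), and (9) follows using (G2) and (G4). Substituting (14) in (7) gives
$$\theta_K=\nu\big(b\mu_K-\bar v+O(\varepsilon)\big),\qquad \theta_K'=\nu\big(b'\mu_K-(v_K-\bar v)+O(\varepsilon)(1+|b'|+|v_K|)\big).$$
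Since $\nu\Delta/\sqrt k=\kappa$ and $\nu\varepsilon\to0$, these are (10) and (11).

### A.4 The Conservation Law

Let $N=\nu^2d/n=n_*^2/n$ and $E=\frac LN\sum_Kw_i^{2/L}$. Multiplying the conservation law in (1) by $L/N$ gives
$$\frac2N\sum_J\phi(\theta_i)+E=\frac{Lk+B}{N}=\beta+o(1). \tag{15}$$
By (3), $\phi(\theta_i)=\theta_i+(\frac12+o(1))\theta_i^2$ uniformly on $J$. From (14) and the Gaussian estimates,
$$\frac{\mathbf 1^\top\theta_J}N=-\alpha_nf^\top z+o(1)=-\alpha^2(1-q)+o(1),$$
$$\frac{|\theta_J|^2}N=|\xi|^2+o(1)=b^2+\alpha^2(1-q)^2+|\bar v|^2+o(1).$$
Substituting these in (15) proves the identity in (12).

Finally, $|w_K|=\nu d\,|v_K|/n$, so Hölder's inequality gives
$$E\le\frac LN(2k)^{1-1/L}|w_K|^{2/L}\le C\,\kappa^{2/L-2}\,(n/d)^{1-2/L}\,|v_K|^{2/L}.$$
The coefficient tends to zero: for $L=2$ because $\kappa\to\infty$, and for $L\ge3$ because $n/d\to0$. This completes the proof. ∎

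## References

1. Li, Jiawen: Implicit bias in deep linear discriminant analysis. arXiv:2603.02622 (2026)
2. Fisher, R.A.: The use of multiple measurements in taxonomic problems. Annals of Eugenics 7, 179–188 (1936)
3. Dorfer, M., Kelz, R., Widmer, G.: Deep linear discriminant analysis. ICLR (2016)
4. Gunasekar, S., Lee, J., Soudry, D., Srebro, N.: Characterizing implicit bias in terms of optimization geometry. ICML (2018)
5. Woodworth, B., et al.: Kernel and rich regimes in overparametrized models. COLT (2020)
6. Vaškevičius, T., Kanade, V., Rebeschini, P.: Implicit regularization for optimal sparse recovery. NeurIPS (2019)
7. Li, Jiangyuan, Nguyen, T.V., Hegde, C., Wong, R.K.W.: Implicit sparse regularization: the impact of depth and early stopping. NeurIPS (2021)
8. Warmuth, M.K., Kotłowski, W., Amid, E.: A case where a spindly two-layer linear network whips any neural network with a fully connected input layer. arXiv:2010.08625 (2020)
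9. Ghosh, A., Yu, B., Warmuth, M., Bartlett, P.: Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967 (2026)
10. Arora, S., Li, Z., Lyu, K.: Theoretical analysis of auto rate-tuning by batch normalization. ICLR (2019)
11. Kunin, D., Sagastuy-Brena, J., Ganguli, S., Yamins, D., Tanaka, H.: Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. ICLR (2021)
12. Jacobs, T., Montúfar, G.: Implicit bias of mirror flow in homogeneous neural networks: sparse and dense feature learning. arXiv:2605.19458 (2026)
13. Cao, Y., Zou, D., Li, Y., Gu, Q.: The implicit bias of batch normalization in linear models and two-layer linear convolutional neural networks. arXiv:2306.11680 (2023)
14. Chou, H.-H., Rauhut, H., Ward, R.: Robust implicit regularization via weight normalization. arXiv:2305.05448 (2023)
15. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
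16. Vershynin, R.: Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027 (2010)
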